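# How Close to a Unit Root Can an Error-Contaminated Autoregression Appear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement error keeps a naively fitted AR(1) model away from a unit root, because the limiting coefficient cannot exceed the reliability ratio. We ask what remains of this protection for AR($p$) models under additive or multiplicative error. At a fixed signal-to-noise ratio, the smallest possible distance from the $k$th largest naive root to the unit circle is shown to be of order $k^2/p^3$, uniformly in $1\le k\le p$. The lower bound comes from an explicit inequality that is valid at every order. For the largest root, we obtain the exact asymptotic constant at every signal-to-noise ratio. We do the same for the largest long-run variance that a naive fit can report, which grows like $p^3$. The worst case comes closer to a unit root, by a factor of order $p$, than a fit to a contaminated near-random walk.

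## 1 Introduction

The persistence of a time series is commonly judged from the roots of a fitted autoregression. When the series is measured with error, the fit is expected to understate persistence. This effect is well understood at order one, but it is much less transparent at higher orders.

Several authors have studied naive autoregressive fits. Kay (1979) showed that white noise flattens the fitted spectrum. Staudenmayer and Buonaccorsi (2005) examined the bias caused by additive error. Zhang and Yi (2020) derived the limits of the naive estimators under both additive and multiplicative error. For AR(1) models their results give an attenuation factor. For AR($p$) models they give a matrix formula, which does not show where the fitted roots can lie.

The closest mathematical work concerns Steklov's problem, which asks how *large* an orthonormal polynomial can be when its weight is bounded below. Rakhmanov (1979) showed that such polynomials can be unbounded. Aptekarev, Denisov and Tulyakov (2016) proved that the extremal size at degree $p$ is of order $\sqrt p$. In our setting, their theorem describes the deepest trough of a naive spectrum. Persistence depends instead on how *small* the polynomial can be and how near its zeros can come to the circle. Zeros have been studied extensively for a fixed measure (Simon 2005; Bessonov and Denisov 2021), but we know of no earlier solution to these two extremal problems, even in order of magnitude.

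In this article, we solve both problems with exact asymptotic constants, and we find the extremal order for every other root. Our construction borrows the use of point masses from Rakhmanov and of fractional-power singularities from Aptekarev, Denisov and Tulyakov. Other borrowed devices are credited where they appear.

Section 2 introduces the models. Section 3 presents the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Model Setup and Framework

### 2.1 Time Series and Measurement Error Models

Consider a stationary causal process
$$X_t=\phi_0+\sum_{j=1}^p\phi_jX_{t-j}+\epsilon_t$$
with mean $\mu$ and autocovariances $\gamma_k$, where $\phi_p=0$ is allowed. As in Zhang and Yi (2020), we observe
$$X_t^*=\alpha_0+\alpha_1X_t+e_t\qquad\text{or}\qquad X_t^*=\beta_0u_tX_t .$$
The errors are independent over time and independent of $\{X_t\}$. They have means $E(e_t)=0$ and $E(u_t)=1$, and variances $\sigma_e^2$ and $\sigma_u^2$.

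In both cases, $X_t^*$ is an affine function of $X_t$ plus uncorrelated white noise. The noise variance $v$ and the signal-to-noise ratio $s\in(0,\infty)$ are
$$v=\sigma_e^2,\quad s=\alpha_1^2\gamma_0/v\qquad\text{or}\qquad v=\beta_0^2\sigma_u^2(\gamma_0+\mu^2),\quad s=\beta_0^2\gamma_0/v .$$
The reliability ratio is $\omega=s/(1+s)$. The observed autocovariances satisfy
$$\gamma_k^*/v=s\gamma_k/\gamma_0+\mathbf 1\{k=0\}. \tag{1}$$
Fix either error model, and let $\mathcal M(p,s)$ be the class of contaminated AR($p$) processes with ratio $s$.

### 2.2 The Naive Fit

The naive estimators converge to the solution $(\phi_1^*,\dots,\phi_p^*,\sigma_\epsilon^{2*})$ of the Yule–Walker equations for $\gamma_0^*,\dots,\gamma_p^*$ (Zhang and Yi 2020, Theorems 3 and 4). We study these limits.

Let $z_1,\dots,z_p$ be the roots of $\Phi(z)=z^p-\sum_j\phi_j^*z^{p-j}$, with moduli $r_1\ge\dots\ge r_p$. The naive spectrum, in units of the noise level, is
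$$f^*(x)=\frac{\sigma_\epsilon^{2*}}{v\,|\Phi(e^{ix})|^2}.$$
Thus $vf^*(0)$ is the long-run variance of the fitted model.

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$, and let $\nu$ be the spectral measure of $X_t^*/\sqrt v$. By (1),
$$\nu\ge m,\qquad \nu(\mathbb T)=1+s. \tag{2}$$
The Yule–Walker equations say that $\varphi=(v/\sigma_\epsilon^{2*})^{1/2}\Phi$ is the orthonormal polynomial of degree $p$ for $\nu$. In particular, $f^*=|\varphi|^{-2}$. Up to normalization, (2) is Steklov's condition.

## 3 Measurement Error and Its Impact on Persistence

### 3.1 The AR(1) Model and Two Examples

For $p=1$ we have $\phi_1^*=\omega\phi_1$, so $1-r_1>1-\omega$. Two examples suggest what might happen at higher orders.

First, take the seasonal model $X_t=aX_{t-p}+\epsilon_t$ and let $a\uparrow1$. Then $\Phi(z)\to z^p-\omega$, and all roots lie at a distance of order $1/p$ from the circle.

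Second, take $X_t=aX_{t-1}+\epsilon_t$, fit order $p$, and let $a\uparrow1$ with $s$ fixed. Every $\phi_j^*$ tends to $s/(1+ps)$. The largest root then solves $\sum_{j=1}^pr_1^{-j}=p+1/s$, so $1-r_1\sim2/(sp^2)$.

The first example turns out to have the extremal order for $r_p$. The second, although it is the natural candidate, does not have the extremal order for $r_1$.

### 3.2 An Attenuation Inequality for the AR($p$) Model

**Theorem 1.** *For every model in $\mathcal M(p,s)$ and every $1\le k\le p$,*
$$\sum_{j=1}^k\frac1{\sqrt{1-r_j^2}}\le\left\{\frac{p(p+1)(k+ps)}2\right\}^{1/2}. \tag{3}$$
*Consequently,*
$$1-r_k\ \ge\ \frac{k^2}{p(p+1)(k+ps)}\ \ge\ \frac{(1-\omega)k^2}{p^2(p+1)} .$$

The proof is given in Appendix A.2. The roots share a common budget, so only a few of them can be very close to the circle. In the seasonal example with $k=p$, the ratio of the two sides of (3) tends to $\{p/(p+1)\}^{1/2}$ as $s\to\infty$. The constant $2$ in (3) therefore cannot be increased.

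### 3.3 Exact Limits of Persistence

For a function $w\ge1$ on the circle, define
$$I(w)=\frac1{2\pi}\int_0^{2\pi}\frac{\arccos\{1-1/w(x)\}}{\sin(x/2)}\,dx,\qquad 
\kappa(s)=\sup\Big\{e^{-I(w)}:\int w\,dm\le1+s\Big\}.$$
The maximizer is explicit. The function $\arccos(1-1/w)$ is convex in $w$, with derivative $-1/(w\sqrt{2w-1})$. Pointwise minimization with a Lagrange multiplier therefore gives
$$w\sqrt{2w-1}=\max\Big\{1,\frac{\eta}{\sin(x/2)}\Big\}, \tag{4}$$
where $\eta>0$ is determined by $\int w\,dm=1+s$. This weight is comparable to $\sin^{-2/3}(x/2)$. Hence $0<\kappa(s)<1$ for $s>0$, while $\kappa(0)=0$. Put
$$A_j(s)=\sup_{0<\tau<s}\tau^j\kappa(s-\tau),\qquad j=1,2 .$$

**Theorem 2.** *Fix $s>0$. As $p\to\infty$,*

1. $\displaystyle \inf_{\mathcal M(p,s)}(1-r_1)\sim\frac{6}{A_1(s)\,p^3}$;

2. $\displaystyle \sup_{\mathcal M(p,s)}f^*(0)\sim\sup_{\mathcal M(p,s)}\max_xf^*(x)\sim\frac{A_2(s)}3\,p^3$.

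*Both limits are attained asymptotically by Gaussian processes $X_t$, the first with a positive real root. The same limits hold for the zeros of $\varphi$ and for $|\varphi|^{-2}$ over all measures satisfying (2).*

The proof is given in Appendices A.3 and A.4. The constants reflect a division of the signal variance. An amount $\tau$ forms a narrow spectral peak at frequency zero. The rest is distributed according to (4), and it makes $\varphi$ as steep as possible at that peak. As $s\to\infty$, we have $\kappa(s)\to1$, so the constant in part 1 behaves like $6/s$.

**Theorem 3.** *Fix $s>0$. Uniformly in $p\ge1$ and $1\le k\le p$,*
$$\inf_{\mathcal M(p,s)}(1-r_k)\asymp\frac{k^2}{p^3},\qquad 
\inf_{\mathcal M(p,s)}\Big(1-\sum_{j=1}^p\phi_j^*\Big)\asymp p^{-3/2},$$
*where the implied constants depend only on $s$.*

The proof is given in Appendix A.5. The first statement shows that Theorem 1 has the right order for every root. The second concerns the factor that converts the observed mean into the naive drift $\phi_0^*$.

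## 4 Discussion

Measurement error separates a naive autoregression from a unit root at every order, but the guaranteed separation shrinks like $p^{-3}$. The additive and multiplicative models give the same answer once their signal-to-noise ratios are matched. Theorem 1 can also be read in reverse: the root moduli alone bound the share $1-\omega$ of the observed variance that a sensitivity analysis can attribute to error.

The results concern large-sample limits, and estimates from a short series need not obey them. They are also worst-case results, in which the extremal process changes with $p$. We have not determined the exact constants in Theorem 3, apart from the one for $r_1$.

## A Appendix

### A.1 Notation and Standard Facts

Unmarked norms and inner products are those of $L^2(m)$. We write $\mathbb D$ for the open unit disc, $\varphi^\#(z)=z^p\overline{\varphi(1/\bar z)}$, and $\widetilde W$ for the conjugate function of $W$. Under (2), $\|\varphi\|\le1$. We use the following facts.

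**(F1)** (Simon 2005, Chapters 1–2.) The zeros of $\varphi$ lie in $\mathbb D$. The measures $\nu$ and $|\varphi|^{-2}m$ give the same inner product on polynomials of degree at most $p$. In that space, $\varphi^\#$ is the normalized reproducing kernel at $0$. For $z\in\mathbb D$,
$$|\varphi^\#(z)|^2-|\varphi(z)|^2=(1-|z|^2)\sup_{\deg Q<p}|Q(z)|^2/\|Q\|_\nu^2 .$$

**(F2)** (Julia–Carathéodory.) Let $F:\mathbb D\to\mathbb D$ be analytic, with $(1-|F(y)|)/(1-y)$ bounded as $y\uparrow1$. Then $F$ has a unimodular radial limit $F(1)$, and $\{1-F(y)/F(1)\}/(1-y)$ has a limit in $(0,\infty)$.

**(F3)** Let $\Lambda$ be odd and analytic in $\mathbb D$. Suppose that $\operatorname{Im}\Lambda$ is bounded, and nonnegative on the upper half circle. Then
$$\lim_{y\uparrow1}\operatorname{Re}\Lambda(y)=\frac1\pi\int_0^\pi\frac{\operatorname{Im}\Lambda(e^{i\theta})}{\sin\theta}\,d\theta .$$
Indeed, the Schwarz formula represents $\operatorname{Re}\Lambda(y)$ with the kernel $\sum_\pm y\sin\theta/|e^{i\theta}\pm y|^2$, which increases to $1/\sin\theta$.

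**(F4)** (Zygmund 1959, Chapters II–III.) If $W\in C^{1,1/3}(\mathbb T)$, then $\widetilde W\in C^{1,1/3}(\mathbb T)$. The Fourier sums of degree $d$ approximate $W$ and $\widetilde W$ uniformly within $O(d^{-4/3}\log d)$, and their derivatives within $O(d^{-1/3}\log d)$.

### A.2 The Proof of Theorem 1

**Step 1: An orthogonal system.** Define
$$g_j=\frac{\varphi^\#}{1-\bar z_jz}\prod_{i<j}\frac{z-z_i}{1-\bar z_iz}.$$
These are polynomials of degree less than $p$, and $|g_j|=|\varphi|/|z-z_j|$ on $\mathbb T$. The ratios $g_j/\varphi^\#$ form the classical Takenaka–Malmquist orthogonal system in $L^2(m)$. By (F1), the $g_j$ are orthogonal in $L^2(\nu)$, with $\|g_j\|_\nu^2=1/(1-r_j^2)$.

Let $h_1,\dots,h_k$ be an $L^2(m)$-orthonormal basis of the span of $g_1,\dots,g_k$. Since $\sum_i|h_i|^2\le p$ on $\mathbb T$, (2) gives $\sum_i\|h_i\|_\nu^2\le k+ps$. By the Cauchy–Schwarz and Bessel inequalities,
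$$\sum_{j\le k}\|g_j\|_\nu=\sum_{i,j\le k}\langle g_j,h_i\rangle\Big\langle h_i,\frac{g_j}{\|g_j\|_\nu}\Big\rangle_\nu
\le\Big(\sum_{j\le p}\|g_j\|^2\Big)^{1/2}(k+ps)^{1/2}.$$

**Step 2: A bound for $\sum_j\|g_j\|^2$.** For $z=e^{ix}$, write $(z+z_j)/(z-z_j)=P_j+iQ_j$, where $P_j>0$. Put $P=\sum P_j$ and $Q=\sum Q_j$. Differentiation in $x$ gives
$$(\log|\varphi|)'=-Q/2,\qquad(\log|\varphi|)''=\tfrac14\sum_j(P_j^2-Q_j^2-1).$$
Also $|z-z_j|^{-2}=\{(1+P_j)^2+Q_j^2\}/4$. Hence
$$\sum_j|z-z_j|^{-2}\le-(\log|\varphi|)''+\tfrac12(P^2+P).$$
Multiplying by $|\varphi|^2$ and integrating by parts, we obtain
$$\sum_j\|g_j\|^2\le\tfrac12\int|\varphi|^2(P^2+Q^2+P)\,dm .$$
The polynomial $(P+iQ)\varphi=2z\varphi'(z)-p\varphi$ has norm at most $p\|\varphi\|\le p$. The right side is therefore at most $(p^2+p)/2$, which proves (3).

The remaining assertion follows because the left side of (3) is at least $k\{2(1-r_k)\}^{-1/2}$. ∎

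### A.3 The Proof of Theorem 2: Bounds on Persistence

Consider any measures $\nu_p$ satisfying (2), not necessarily symmetric, with $p\to\infty$ along a subsequence. Define the probability measures $\rho_p=|\varphi_p|^2\nu_p$. Passing to a further subsequence, assume that $\nu_p\to\nu_\infty$ and $\rho_p\to\rho$ weakly.

Let $w$ be the density of the absolutely continuous part of $\nu_\infty$, and put $\tau=\nu_\infty\{1\}$ and $a=\rho\{1\}$. Then $w\ge1$ and $\int w\,dm\le1+s-\tau$. Steps 1–3 show that
$$a\le e^{-I(w)}\le\kappa(s-\tau). \tag{A.1}$$

**Step 1: An identity at fixed $p$.** This step rederives a formula of Khrushchev (2001), together with an off-diagonal companion. We omit the index $p$.

Let $b=\varphi/\varphi^\#$, a finite Blaschke product. For $z\in\mathbb D$, set
$$C_0(z)=\int\frac{u}{u-z}\,d\rho(u),\qquad C_1(z)=\int\frac{z\,\overline{b(u)}}{u-z}\,d\rho(u).$$
The polynomial $Q(u)=\{\varphi(u)-b(z)\varphi^\#(u)\}/(u-z)$ has degree less than $p$. Thus $Q\perp\varphi$ and $uQ\perp\varphi^\#$ in $L^2(\nu)$. These relations give
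$$C_0-1=bC_1,\qquad\int\frac{u\,b(u)}{u-z}\,d\rho(u)=bC_0 .$$
Put $g=C_1/C_0$, so that $g(0)=0$ and $C_0=1/(1-bg)$. Since $\operatorname{Re}C_0>1/2$, we have $|bg|<1$. The maximum principle then gives $|g|\le1$.

Let $\mathcal P_z$ be the Poisson kernel. The relations above yield
$$\int\mathcal P_z\,d\rho=C_0+\bar C_0-1,\qquad\int\mathcal P_z\,b\,d\rho=bC_0+\bar C_1 .$$
For constants $\xi_1,\xi_2$, let $R=\xi_1\varphi^\#+\xi_2\varphi$, $U=\xi_1+\xi_2b(z)$ and $V=\xi_1\overline{b(z)}+\xi_2$. Expanding $|R|^2$ gives
$$\int\mathcal P_z|R|^2d\nu=\frac{(1-|g|^2)|U|^2+(1-|b|^2)|\xi_1g+\xi_2|^2}{|1-bg|^2}
=\frac{|U|^2+|V|^2+2\operatorname{Re}(\Delta U\bar V)}{1-|b|^2}, \tag{A.2}$$
where $\Delta=(g-\bar b)/(1-bg)$, and $b$ and $g$ are evaluated at $z$.

**Step 2: Attenuation at each frequency.** By normality, assume that $\varphi_p^\#\to h$, $b_p\to b$ and $g_p\to g$ locally uniformly. From now on, $\Delta$, $U$ and $V$ refer to these limits. Taking $Q(u)=\sum_{n<p}\bar z^nu^n$ in (F1) gives
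$$|h(z)|^2(1-|b(z)|^2)\ge1\Big/\int\mathcal P_z\,d\nu_\infty .$$
In particular, $|b(z)|<1$, so $(U,V)$ ranges over all of $\mathbb C^2$.

In $L^2(\mathcal P_zm)$, the unit vectors $1$ and $u^p$ are asymptotically orthogonal. The inner products of $R$ with them tend to $h(z)U$ and $\overline{h(z)}V$. Since $\nu_p\ge m$, the limit of (A.2) is at least $|h(z)|^2(|U|^2+|V|^2)$. Minimizing over $|U|=|V|=1$ gives
$$1-|\Delta(z)|\ge1\Big/\int\mathcal P_z\,d\nu_\infty .$$
Taking radial limits, we obtain
$$|\Delta|\le1-1/w\quad\text{almost everywhere on }\mathbb T. \tag{A.3}$$

**Step 3: The size of the atom.** Assume that $a>0$. Then $(1-bg)(y)/(1-y)\to1/a$ as $y\uparrow1$. For a unimodular constant $\lambda$, consider the odd self-maps of the disc
$$F_1(\zeta)=\bar\lambda\,\zeta\,b(\zeta^2),\qquad F_2(\zeta)=\lambda\,g(\zeta^2)/\zeta .$$
Since $1-|F_i|\le|1-F_1F_2|$, (F2) applies to both. Choose $\lambda$ so that both radial limits at $1$ equal $1$. Then $(1-F_i(y))/(1-y)\to D_i>0$, with $D_1+D_2=2/a$.

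Put $H_i=(1+F_i)/(1-F_i)$ and $\theta_i=\arg H_i\in[-\pi/2,\pi/2]$. Almost everywhere on $\mathbb T$,
$$|\Delta(\zeta^2)|=\frac{|H_2-\bar H_1|}{|H_1+H_2|}\ge\frac{|H_2-\bar H_1|}{|H_1|+|H_2|}\ge\Big|\sin\frac{\theta_1+\theta_2}2\Big| .$$
The function
$$\Lambda=\log\frac{1+\zeta}{1-\zeta}-\frac12\log H_1-\frac12\log H_2$$
is odd and has bounded imaginary part. By (A.3), $\operatorname{Im}\Lambda(e^{ix/2})\ge\arccos\{1-1/w(x)\}$ for almost every $x\in(0,2\pi)$. Therefore (F3) gives
$$I(w)\le\lim_{y\uparrow1}\operatorname{Re}\Lambda(y)=\tfrac12\log(D_1D_2)\le-\log a .$$
This proves (A.1).

**Step 4: Difference quotients.** Suppose that $\deg q_p<p$ and $\|(z-1)q_p-\varphi_p\|\to0$. We claim that
$$\limsup p^{-3}\|q_p\|_{\nu_p}^2\le\frac{\tau a}{12},\qquad
\limsup p^{-3}\Big|\int q_p\,d\nu_p\Big|^2\le\frac{\tau^2a}{12}. \tag{A.4}$$

Fix $u\in\mathbb T$. Let $d_n=\sum_{0\le i<n}u^i$ for $0\le n\le p$, and let $d_*$ be their average. Then
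$$q_p(u)=\langle(z-1)q_p,D\rangle,\qquad D=\sum_{n=0}^p\overline{(d_n-d_*)}\,z^n .$$
Since $|d_n-d_k|\le|n-k|$, we have $\|D\|^2\le p(p+1)(p+2)/12$ and $\|(1-z)D\|=O(p)$.

Let $J$ be a fixed closed arc centered at $1$. Splitting the inner product over $J$ and its complement gives, uniformly in $u$,
$$|q_p(u)|\le\{\rho_p(J)p^3/12\}^{1/2}+o(p^{3/2}).$$
Outside $J$ we also have $q_p=O(\sqrt p)$, because $\|(z-1)q_p\|=O(1)$. Integrating against $\nu_p$, letting $p\to\infty$, and then shrinking $J$ proves (A.4).

**Step 5: Conclusion.** Condition (2) is invariant under rotation.

For the roots, rotate each measure so that $r=r_1$ is itself a zero of $\varphi$. It suffices to consider sequences with $1-r=O(p^{-3})$. The polynomial $q=\varphi/(z-r)$ has $\|q\|\le p$, so Step 4 applies. Since $zq=\varphi+rq$ and $q\perp\varphi$ in $L^2(\nu)$, we have $\|q\|_\nu^2=1/(1-r^2)$. By (A.1) and (A.4),
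$$\limsup\frac1{p^3(1-r_1)}\le\frac{\tau a}6\le\frac{A_1(s)}6 .$$

For the spectrum, rotate so that $|\varphi|$ is smallest at $1$, and take $q=\{\varphi-\varphi(1)\}/(z-1)$. Since $\int|\varphi|^{-2}dm=1+s$, the minimum is bounded, and it suffices to consider sequences with $\varphi(1)\to0$. Step 4 then applies. From $zq=\varphi+\{q-\varphi(1)\}$ we get
$$\|q\|_\nu^2=1+\|q-\varphi(1)\|_\nu^2,\qquad\text{so}\qquad1\le2|\varphi(1)|\,\Big|\int q\,d\nu\Big| .$$
Consequently, $\limsup p^{-3}|\varphi(1)|^{-2}\le\tau^2a/3\le A_2(s)/3$. ∎

### A.4 The Proof of Theorem 2: Attainment

We construct a measure with $p+1$ atoms whose Toeplitz matrix dominates the identity. Steps 1–2 establish a continuous inequality. Steps 3–5 discretize it, and Steps 6–7 produce the time series.

**Step 1: Continuous data.** Write $\theta=x/2\in(0,\pi)$, $\zeta=e^{i\theta}$ and $z=\zeta^2$. Fix $0<\tau<\tau_0<s$, and let $w_*$ be the maximizer (4) for $\kappa(s-\tau_0)$.

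The function $\arccos(1-1/w_*)$ is continuous, symmetric about $\theta=\pi/2$, and comparable to $\sin^{1/3}\theta$. Approximate it pointwise by smooth symmetric functions $\chi:(0,\pi)\to(0,\pi/2]$ that are uniformly comparable to $\sin^{1/3}\theta$. Choose them to agree near the endpoints with the imaginary part of
$$\Lambda_0(\zeta)=(1+\zeta)^{1/3}-(1-\zeta)^{1/3}.$$
Put $w=1/(1-\cos\chi)$. By dominated convergence, we can fix $\chi$ so that $I=I(w)$ is arbitrarily close to $I(w_*)$ and
$$\tau+\int w\,dm<1+s. \tag{A.5}$$

Extend $\chi$ to be odd in $\theta$. Let $\Lambda$ be analytic in $\mathbb D$, with $\Lambda(0)=0$ and boundary values $\xi+i\chi$. Then $\Lambda$ is odd and has real coefficients, and $\Lambda-\Lambda_0$ is smooth on the closed disc. By (F3), $\Lambda(1)=I$. Define
$$c=\frac{\sin\chi}{\sin\theta\,(\cosh\xi+\cos\chi)},\qquad W=\frac{1-\cos\chi}{c},\qquad c_0=1-\tanh\frac I2,\qquad\ell=\cosh^2\frac I2 .$$
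These quantities satisfy
$$cW=1/w,\qquad c_0^2\ell=e^{-I},\qquad1/c_0=\ell+\tfrac12\sinh I. \tag{A.6}$$

As periodic functions of $x$, both $c$ and $W$ are even, and they are positive and smooth away from $0$. Near $0$,
$$c\asymp|x|^{-2/3},\qquad W\asymp|x|^{4/3},\qquad W'=O(|x|^{1/3}),\qquad W''=O(|x|^{-2/3}).$$
Hence $W\in C^{1,1/3}(\mathbb T)$.

The function $\{(1+z)\tanh(I/2)-2\zeta\tanh(\Lambda(\zeta)/2)\}/(1-z)$ is analytic in $z$ and is $O(|1-z|^{-2/3})$, so it belongs to $H^1$. Its real part on $\mathbb T$ is $c$. Evaluating it at $0$ gives
$$c_0+\int c\,dm=1 .$$

**Step 2: A weighted inequality.** By (F4), the kernel
$$L(x,y)=\frac{i\{\widetilde W(y)-\widetilde W(x)\}}{1-e^{i(y-x)}},\qquad L(x,x)=-\widetilde W'(x),$$
is continuous. We claim that, for $\varrho=f\,m+a_0\delta_1$ with $\int|f|^2c^{-1}dm<\infty$,
$$\int W|f|^2dm+\iint L(x,y)\,d\varrho(x)\,d\bar\varrho(y)+\ell|a_0|^2\le\int\frac{|f|^2}c\,dm+\frac{|a_0|^2}{c_0}. \tag{A.7}$$

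The proof uses the device of Helson and Szegő (1960) and Cotlar and Sadosky (1979). The function $H=(1-z)\sinh\Lambda(\zeta)/(2\zeta)$ is analytic in $z$. On $\mathbb T$, direct calculation gives
$$1/c-H=\sin\theta\,\cot\chi\,(1+\cosh\Lambda).$$
Since $|1+\cosh\Lambda|=\cosh\xi+\cos\chi$, it follows that $|1/c-H|=1/c-W$. Thus, for all complex numbers $f_+$ and $f_-$,
$$W(|f_+|^2+|f_-|^2)\le|f_++f_-|^2/c-2\operatorname{Re}(Hf_+\bar f_-). \tag{A.8}$$

Both sides of (A.7) are continuous in $f\in L^2(c^{-1}m)$, so we may take $f$ to be a trigonometric polynomial. Set
$$f_+=\sum_{n\ge0}\hat f_nz^n+\frac{a_0}{1-z},\qquad f_-=f-f_+ .$$
Then $f_+$ and $\bar f_-$ are the boundary values of $\sum_{n\ge0}\hat\varrho_nz^n$ and $\sum_{n\ge1}\overline{\hat\varrho_{-n}}z^n$.

The product $Hf_+\bar f_-$ equals $\frac12|a_0|^2\sinh I\cdot z/(1-z)$ plus an $H^1$ function vanishing at $0$. Since $\operatorname{Re}\{z/(1-z)\}=-1/2$ on $\mathbb T$,
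$$-2\int\operatorname{Re}(Hf_+\bar f_-)\,dm=\tfrac12|a_0|^2\sinh I .$$
We also have
$$-2\operatorname{Re}\int Wf_+\bar f_-\,dm=\iint L\,d\varrho\,d\bar\varrho .$$
To see this, first replace $W$ by a Fourier sum and $\varrho$ by a Poisson integral. The identity then follows by summing a finite geometric series at each frequency of $W$. Remove the first replacement by (F4). Remove the second using the continuity of $L$ and the integrability of $W/|1-z|^2$.

Integrating (A.8) and using (A.6) now proves (A.7).

**Step 3: The nodes.** Let $N=p+1$ be large, and let $d=\lfloor N^{4/5}\rfloor$. Define $W_N$ as $3\ell/N$ plus the Fourier sum of $W$ of degree $d$. By (F4), uniformly,
$$W_N=W+\frac{3\ell+o(1)}N,\qquad\widetilde W_N=\widetilde W+o(1/N),\qquad\widetilde W_N'\to\widetilde W',\qquad W_N'=O(W_N^{1/4}).$$

By the Fejér–Riesz theorem, $W_N=|E|^2$ for a real polynomial $E$ of degree at most $d$, with $E(0)>0$ and no zeros in the closed disc. The first two derivatives of $\log W_N$ are $O(N^{3/4})$ and $O(N^2)$. The conjugate function of the first derivative is therefore $O(N^{3/4}\log N)$. Hence, on $\mathbb T$,
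$$E'/E=o(N),\qquad E(1)^2\sim3\ell/N,\qquad|E|\ge(1-o(1))E(1).$$

Define
$$B(z)=E(z)+z^NE(1/z)-\Pi(z),\qquad\Pi(z)=\frac{2E(1)}{N+1}\sum_{n=0}^Nz^n .$$
Since $E(0)$ is bounded below, $B(0)>0$ and $B$ has degree $N$. With $\Psi=Nx/2-\arg E(e^{ix})$,
$$e^{-iNx/2}B(e^{ix})=2|E|(\cos\Psi-\vartheta),\qquad\vartheta=\frac{E(1)}{|E|}\,\frac{\sin\{(N+1)x/2\}}{(N+1)\sin(x/2)} .$$
This function is even and vanishes at $0$, so $B$ has a double zero at $1$.

We have $\Psi'\sim N/2$ uniformly. Where $\pi\le\Psi\le(N-1)\pi$,
$$|\vartheta|\le\pi^{-1}+o(1)<\tfrac13,\qquad|\vartheta'|\le\tfrac N2\{\pi^{-1}+\pi^{-2}+o(1)\}<\tfrac N4 .$$
Thus there is a zero $u_j=e^{ix_j}$ with $j\pi<\Psi(x_j)<(j+1)\pi$ for each $1\le j\le N-2$. This accounts for all zeros of $B$.

Put $x_0=0$ and $u_0=1$. The same bounds show that the gaps between consecutive nodes are comparable to $1/N$, and that $|B'(u_j)|\asymp N|E(u_j)|$ for $j\ge1$. On compact subsets of $(0,2\pi)$, we have $\vartheta\to0$ and $\vartheta'=o(N)$. There the gaps are asymptotic to $2\pi/N$, and $|B'(u_j)|\sim N|E(u_j)|$.

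**Step 4: The Gram matrix.** Let $q_j=B/(1-\bar u_jz)$ and $G_{jk}=\langle q_j,q_k\rangle$.

We begin with $q_0$. Put $E_1=\{E-E(1)\}/(1-z)$. The identity $\int(1-\cos nx)|1-z|^{-2}dm=n/2$ gives
$$2\|E_1\|^2=-\widetilde W_N'(0)+2E(1)E'(1)\to L(0,0).$$
Moreover,
$$q_0=E_1(z)-z^{N-1}E_1(1/z)+E(1)\sum_{n=0}^{N-1}\Big(1-\frac{2(n+1)}{N+1}\Big)z^n .$$
Since $\deg E_1<d=o(N)$, it follows that
$$G_{00}\to L(0,0)+\ell,\qquad q_0'(1)^2\sim\ell N^3/12. \tag{A.9}$$

For the other entries, let $S=|B|^2$ and $S_+=\hat S_0/2+\sum_{n>0}\hat S_nz^n$. Expanding the Cauchy kernels at interior points and taking radial limits gives
$$G_{jk}=\frac{\overline{S_+(u_j)}+S_+(u_k)}{1-\bar u_ju_k}\quad(j\ne k),\qquad G_{jj}=-u_jS_+'(u_j).$$

Let $\|\cdot\|_A$ denote the sum of the absolute Fourier coefficients. We have $\|E_1\|_A=O(\sqrt N)$ and $E\Pi=E(1)\Pi+E_1(1-z)\Pi$. Hence $\|E\Pi\|_A+\|\Pi\|_A^2=O(1/N)$. Since $\bar\Pi=z^{-N}\Pi$ on $\mathbb T$, the function $S$ differs from $2W_N+2\operatorname{Re}(z^N\bar E^2)$ by $O(1/N)$ in this norm. As $2d<N$, we obtain
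$$S_+=i\widetilde W_N+\bar EB+R\quad\text{on }\mathbb T,\qquad\|R\|_\infty=O(1/N).$$
The trigonometric polynomial $R$ has degree at most $N$, so $R'=O(1)$ by Bernstein's inequality. Therefore
$$G_{jk}=L(x_j,x_k)+O\Big(\frac1{N|u_j-u_k|}\Big)\quad(j\ne k),\qquad G_{jj}\le|E(u_j)B'(u_j)|+O(1). \tag{A.10}$$

**Step 5: The discrete inequality.** Partition $(0,2\pi)$ into intervals $J_j\ni x_j$, for $1\le j\le N-2$, by cutting at the midpoints between these nodes. Put $c_j=\int_{J_j}c\,dm$. Then $\sum_{j\ge0}c_j=1$ and $\max_{j\ge1}c_j\to0$. Also $c_j\asymp c(x_j)/N$, with asymptotic equality on compact subsets of $(0,2\pi)$.

We claim that, uniformly in the coefficients $a_j$,
$$\Big\|\sum_{j\ge0}a_jq_j\Big\|^2\le(1+o(1))\sum_{j\ge0}|a_j|^2/c_j. \tag{A.11}$$
Normalize the last sum to be $1$, so that $\sum|a_j|\le1$. Apply (A.7) with $f=a_jc/c_j$ on $J_j$. Its right side equals $1$. We compare its left side with $\sum a_j\bar a_kG_{jk}$.

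1°. By continuity, the double integral equals $\sum_{j,k}a_j\bar a_kL(x_j,x_k)+o(1)$.

2°. Let $\delta_{jk}$ be the off-diagonal errors in (A.10). The separation of the nodes gives $\sum_{k\ne j}|\delta_{jk}|^2=O(1)$. Every pair $j\ne k$ contains a nonzero index. The total contribution of these errors is therefore at most
$$\Big(\sum_{j\ne k}c_jc_k|\delta_{jk}|^2\Big)^{1/2}=O\big(\max_{j\ge1}c_j^{1/2}\big)=o(1).$$

3°. Uniformly in $j\ge1$, we have $c_j|E(u_j)B'(u_j)|=(cW)(x_j)+o(1)$. Away from $u_j=1$ this follows from Step 3, and near $u_j=1$ both quantities are $O(|1-u_j|^{2/3}+c_j)$. Since $cW$ is continuous, (A.10) gives
$$\sum_{j\ge1}|a_j|^2\{G_{jj}-L(x_j,x_j)\}\le\int W|f|^2dm+o(1).$$

4°. By (A.9), $|a_0|^2\{G_{00}-L(0,0)\}=\ell|a_0|^2+o(1)$.

Adding these four contributions proves (A.11).

**Step 6: Splitting the double zero.** Let $Q=q_0/(1-z)$. Exact division by $1-\bar uz$, with $|u|=1$, increases the norm by a factor of at most $N$. Hence $\|Q\|=O(N)$. By (A.9), $Q(1)^2\sim\ell N^3/12$.

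Define $\varepsilon>0$ by $\varepsilon^{-2}=\tau c_0Q(1)^2$, so that $\varepsilon\asymp N^{-3/2}$. Put
$$\widehat B=(1-e^{i\varepsilon}z)(1-e^{-i\varepsilon}z)Q=B+2(1-\cos\varepsilon)zQ .$$
Replace the node $u_0$ by $u_\pm=e^{\pm i\varepsilon}$, with weights $c_\pm=c_0/2$. For the resulting $N$ nodes, let $\hat q_j=\widehat B/(1-\bar u_jz)$. Then
$$\|\hat q_\pm-q_0\|=O(N^{-1/2}),\qquad\|\hat q_j-q_j\|=O(1/N)\quad(j\ge1).$$
Since $|a_++a_-|^2/c_0\le\sum_\pm|a_\pm|^2/c_\pm$, inequality (A.11) remains valid for the $\hat q_j$.

Now define the symmetric measure
$$\hat\nu=\sum_j\frac{\delta_{u_j}}{c_j|\widehat B'(u_j)|^2}.$$
The $\hat q_j$ form an orthogonal basis of the polynomials of degree at most $p$ in $L^2(\hat\nu)$, with squared norms $1/c_j$. Thus (A.11) says that the Toeplitz matrix $T$ of $\hat\nu$, of size $p+1$, satisfies $T\succeq(1-o(1))\,\mathrm{Id}$.

We next compute the total mass. Since $|\widehat B'(u_\pm)|\sim2\varepsilon|Q(1)|$, the nodes $u_\pm$ together carry mass $\tau+o(1)$. At the other nodes, $\widehat B'(u_j)/B'(u_j)\to1$ uniformly. Their masses are $O(|1-u_j|^{-2/3}/N)$, and are asymptotic to $w(x_j)/N$ on compact subsets of $(0,2\pi)$. Hence
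$$\hat\nu(\mathbb T)\to\tau+\int w\,dm .$$

By (A.5), the factor $K=(1+s)/\hat\nu(\mathbb T)$ tends to a limit greater than $1$. For large $p$, the matrix $KT-\mathrm{Id}$ is therefore real, Toeplitz and positive definite, with diagonal $s$. Such a matrix is the covariance matrix of $p+1$ consecutive values of a stationary Gaussian AR($p$) process.

Contaminate this process at ratio $s$ under either error model. By (1), its naive roots are the zeros of the orthonormal polynomial $\hat\varphi$ of $\hat\nu$, and $f^*=K|\hat\varphi|^{-2}\ge|\hat\varphi|^{-2}$.

**Step 7: The naive fit.** The normalized reproducing kernel at $0$ is $\hat\varphi^\#=\sum_jc_j\hat q_j$. For real $y$, symmetry gives
$$\hat\varphi^\#(y)=\frac{\widehat B(y)}2\Big\{1-(y^2-1)\sum_j\frac{c_j}{|y-u_j|^2}\Big\}.$$
Setting $y=1$ and using (A.6), we obtain
$$f^*(0)\ge\frac4{\widehat B(1)^2}\sim4\tau^2c_0^2Q(1)^2\sim\frac{\tau^2e^{-I}}3\,p^3 .$$

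Next fix $\delta>0$ and take $y=1+(1+\delta)\varepsilon^2/(2c_0)$. The nodes $u_\pm$ alone contribute $1+\delta+o(1)$ to the term subtracted in braces. Hence $\hat\varphi^\#$ vanishes in $(1,y)$. Since $\delta$ is arbitrary, $\hat\varphi$ has a positive zero $r$ with
$$1-r\le(1+o(1))\frac{\varepsilon^2}{2c_0}\sim\frac6{\tau e^{-I}p^3}.$$

Finally, let $e^{-I}\to\kappa(s-\tau_0)$ and $\tau\uparrow\tau_0$, and optimize over $\tau_0$ separately for the two quantities. The resulting bounds match those of Appendix A.3. ∎

### A.5 The Proof of Theorem 3

The lower bound on $1-r_k$ is contained in Theorem 1.

For the upper bound, Theorem 2 gives a constant $C=C(s)$ such that every class $\mathcal M(n,s)$ contains a model with $\log(1/r_1)\le C/n^3$. The seasonal example covers the finitely many small values of $n$.

Take $n=\lfloor p/k\rfloor\ge p/(2k)$, and let $\Phi_n$ be the naive polynomial of this model. Interleave $k$ independent copies of the process. The result belongs to $\mathcal M(p,s)$, and its naive polynomial of order $p$ is $z^{p-nk}\Phi_n(z^k)$. This polynomial has $k$ roots of modulus $r_1^{1/k}$, and
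$$1-r_1^{1/k}\le\frac{C}{kn^3}\le\frac{8Ck^2}{p^3}.$$

For the last assertion, note that
$$1-\sum_j\phi_j^*=\Phi(1)=\Big\{\frac{\sigma_\epsilon^{2*}}{vf^*(0)}\Big\}^{1/2}.$$
By (2), $1\le\sigma_\epsilon^{2*}/v\le1+s$. Part 2 of Theorem 2 therefore gives the order $p^{-3/2}$ for large $p$. For the remaining values of $p$, the infimum is positive because $\Phi(1)\ge(1-r_1)^p$ and Theorem 1 applies. ∎
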